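# Clustering Approximation Schemes with Constant Worst-Case Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in fixed-dimensional Euclidean space, a $(1+\epsilon)$-approximate solution to $k$-Means, $k$-Median, or $(k,z)$-Clustering for any fixed $z$, can be maintained under insertions and deletions by changing only $\operatorname{poly}(1/\epsilon)$ centers at *every* update. The bound is independent of $k$, of the number of points, and of the aspect ratio $\Delta$. The algorithm is deterministic, never reports more than $k$ centers, and has worst-case update time $O_\epsilon(\log\Delta)$.

The same bounds hold, after preprocessing, in any metric of fixed doubling dimension. The recourse bound also holds in planar and minor-free graphs, with polynomial update time for fixed $\epsilon$. In these two settings the space and the candidate centers are known in advance, and only points located at candidates may be deleted. For doubling metrics we prove that the exponent of $1/\epsilon$ in the recourse must grow linearly with the dimension, as ours does.

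## 1 Introduction

In $(k,z)$-Clustering we are given a point set $P$ and look for at most $k$ centers $C$ minimizing $\sum_{p\in P}\operatorname{dist}(p,C)^z$. The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means. When $P$ changes over time, the centers should stay nearly optimal while changing little. The number of centers added or removed is the *recourse*. Lattanzi & Vassilvitskii (2017) began its study under the name of consistency.

Chan, Jiang, Wu & Zhao (2025) showed that low recourse is compatible with ratio $1+\epsilon$. On a stream of $n$ insertions, their randomized algorithm makes $k\operatorname{poly}(\epsilon^{-1}\log(n\Delta))$ changes in total. However, a single insertion may replace all $k$ centers, deletions are not supported, and an offline solver is called repeatedly.

The known low-recourse algorithms that support deletions lose a constant factor. In general metrics, Bhattacharya et al. (2025a) obtain amortized recourse $O(\log^2\Delta)$, and Fan (2026) obtains worst-case recourse $O(\log^3\Delta)$, both with update time $\tilde O(k)$. In Euclidean space of any dimension, Bhattacharya et al. (2025b) obtain ratio $\operatorname{poly}(1/\epsilon)$ with amortized update time $\tilde O(k^\epsilon)$ and polylogarithmic amortized recourse.

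This leaves a basic question. In the spaces where offline approximation schemes exist, does one new or departing point ever force a near-optimal clustering to change by more than a constant number of centers?

### 1.1 Our Results

In fixed-dimensional, doubling and minor-free metrics, it does not.

**Theorem 1.1** (Informal; see Theorem 3.1). *Fix $d$ and $z$. Under insertions and deletions of points of $[\Delta]^d$, a deterministic algorithm maintains a $(1+\epsilon)$-approximate $(k,z)$-Clustering solution with worst-case recourse $\epsilon^{-O(dz)}$ and worst-case update time $2^{\operatorname{poly}(1/\epsilon)}\log\Delta$.*

*If the space and candidate centers are known in advance and deleted points are candidates, the same bounds hold in doubling dimension $d$, and worst-case recourse $\operatorname{poly}(1/\epsilon)$ is achievable in graphs excluding a fixed minor.*

The theorem bounds each update separately. It does not imply the total bound of Chan et al. (2025) for long insertion-only streams, and the results quoted above apply to more general spaces. Our constants are too large for practical use.

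The exponential dependence on the dimension cannot be avoided in doubling metrics.

**Theorem 1.2.** *Fix $z$ and $d\ge2$. For every sufficiently small $\epsilon$ there are a finite candidate set in $\mathbb R^d$, a number $k$, and a sequence of insertions on which every sequence of $(1+\epsilon)$-approximate solutions changes $\Omega_{d,z}(\epsilon^{-\lfloor d/2\rfloor})$ centers in some step.*

Our algorithm also accepts a change of $k$ by one as an update. This has a static consequence.

**Corollary 1.3.** *Fix $d,z,\epsilon$. Given $n$ points of $[\Delta]^d$, one can deterministically compute $(1+\epsilon)$-approximate solutions for all $k=1,\dots,n$ in total time $O(n\log\Delta)$. Consecutive solutions differ in $O(1)$ centers and are output as differences.*

### 1.2 Technical Overview

After each update, the algorithm opens a center at the updated point, or at its best candidate, and then makes one best local move of constant size. The work lies in choosing a constraint on this move that leaves the solution ready for the next update.

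**Exposed centers count twice.** One deletion can reduce the optimum enormously, and inaccuracies that were negligible may then matter in all $k$ clusters at once. The robust centers of Fichtenberger et al. (2021), sharpened to accuracy $1+\epsilon$ by Chan et al. (2025), prevent this. But restoring robustness at one center can disturb others, and such cascades are an obstacle to worst-case bounds. We let centers remain non-robust and charge each such *exposed* center as two centers. An update then exceeds the budget by at most three.

**Moving part of the way.** We define a slack $\ell\ge1$ such that one center is worth at most about a $1/\ell$ fraction of the cost. Following the well-separated pair argument of Chan et al., we find a near-optimal solution $W$ that is $O_\epsilon(\ell)$ changes away, has no exposed centers, and leaves about $\epsilon\ell$ of the budget unused. If $\ell$ is small, we move to $W$. Otherwise we go a $\Theta_\epsilon(1/\ell)$ fraction of the way. We prove that the cost, the budget usage and the number of changes all interpolate almost linearly. The factor $\ell$ cancels, so constantly many changes restore both the ratio and the budget. This is the only part of the recourse analysis that uses the geometry.

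**Finding the move.** We round distances so that the cost and the number of exposed centers become sums of local terms, indexed by the cells of a hierarchy. A dynamic program finds the exact best move for the rounded problem. An update affects $O_\epsilon(1)$ of its entries per level.

### 1.3 Related Work

Static approximation schemes follow from local search (Friggstad et al., 2019; Cohen-Addad et al., 2016) and from randomized dissections (Cohen-Addad et al., 2021; 2026). Our interpolation borrows from both. Its guards play the role of the Voronoi separators of Bhattiprolu & Har-Peled (2016) and Cohen-Addad et al. (2016). Keeping badly cut centers open is an idea of Cohen-Addad et al. (2021).

Cohen-Addad (2018) used a quadtree dynamic program to find good swaps offline, and Chan et al. (2023) maintained a quadtree dynamic program for Steiner trees. Slack parameters similar to ours appear in Bhattacharya et al. (2025a) and Fan (2026).

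In the terminology of de Berg et al. (2021), our algorithm is a stable approximation scheme. De Berg & Sadhukhan (2024) gave one for maximum coverage by unit disks, also by adopting part of an optimal solution. In that problem an update changes the optimum by at most one. For $k$-Center, constant worst-case recourse is known at a constant ratio (Łącki et al., 2024; Forster & Skarlatos, 2025). Mettu & Plaxton (2003) compute nested constant-factor $k$-Median solutions for all $k$.

## 2 Preliminaries

Let $(X,\operatorname{dist})$ be a finite metric space with nonzero distances in $[1,\Delta]$, where $\Delta\ge2$. Let $\mathcal C\subseteq X$ be a nonempty set of candidate centers. The data $P$ is an initially empty multiset in $X$. The integer $z\ge1$ is fixed, and $\operatorname{cost}(P,U)=\sum_{p\in P}\operatorname{dist}(p,U)^z$. Solutions are subsets of $\mathcal C$ of size at most $k$. The recourse of an update is the size of the symmetric difference between consecutive solutions. Arithmetic on coordinates, distances and counts takes unit time.

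For $u\in U$, let $P[U,u]$ be the points whose nearest center in $U$ is $u$, with ties broken consistently. Let $R_U(u)=\operatorname{dist}(u,U\setminus\{u\})$, which is $\infty$ if $|U|=1$. Then $P[U,u]$ contains every point of $P$ at distance less than $R_U(u)/2$ from $u$. The nearest neighbor $u'$ of $u$ has $R_U(u')\le R_U(u)$, which gives the following.

**Fact 2.1.** *If each $u\in U$ moves by at most $\tau R_U(u)$, with $\tau<1/2$, then the centers stay distinct and each value $R_U(u)$ grows by a factor of at most $1+2\tau$.*

**Parameters.** Unsubscripted $O(\cdot)$ hides constants depending only on $z$. Given $\epsilon\in(0,1)$, let $\delta=\Theta(\epsilon)$ be a power of two with $\delta/\epsilon$ sufficiently small in terms of $z$. Put
$$\eta=\delta^2/10^5,\qquad \theta=\delta\eta/100,\qquad L=\lceil\log_2(4\Delta)\rceil .$$
The *levels* are $0,\dots,L$.

**Definition 2.2** (Rounding). A rounding consists of maps $x\mapsto x^{(j)}\in X$, one per level, with $\operatorname{dist}(x,x^{(j)})\le\theta2^j/2$, such that $x^{(j)}$ determines $x^{(j+1)}$. The fibers of the $j$-th map are the *level-$j$ cells*. We write $\operatorname{dist}_j(x,y)=\operatorname{dist}(x^{(j)},y^{(j)})$.

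Thus $|\operatorname{dist}_j-\operatorname{dist}|\le\theta2^j$, and level-0 cells are single points. We use three roundings.

- In minor-free graphs, every map is the identity.
- In doubling metrics, let $X_0=X$ and let $X_j$ be a maximal $(\theta2^j/4)$-separated subset of $X_{j-1}$. Then $x^{(j)}$ is the point of $X_j$ nearest to $x^{(j-1)}$.
- In a cube $\{0,\dots,M\}^d$, coordinates are rounded down to multiples of the largest power of two not exceeding $\theta2^j/(2\sqrt d)$.

In the last two cases, with $d$ the doubling or Euclidean dimension,
$$\text{a ball of radius } t2^j,\ t\ge\theta,\text{ meets } O_d((t/\theta)^d)\text{ level-}j\text{ cells.}\tag{1}$$

**Rounded cost.** The *radii of level $j$* are $2^j(1+a\delta)$ for integers $0\le a<1/\delta$. List the radii of all levels as $r_1<r_2<\cdots$, and put $r_0=0$. A center $c$ *reaches* $p$ at a radius $r$ of level $j$ if $\operatorname{dist}_j(p,c)<r$. Since $3\theta\le\delta$, it then also reaches $p$ at the next radius. Define
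$$f(p,U)=\sum_{i\ge1}(r_i^z-r_{i-1}^z)\,\mathbf 1[\text{no }c\in U\text{ reaches }p\text{ at }r_i],\qquad \Phi(U)=\sum_{p\in P}f(p,U).\tag{2}$$

For nonempty $U$ we have $f(p,U)=\min_{c\in U}f(p,c)$, and $f(p,p)=0$. For $c\ne p$ we have $f(p,c)=r^z$, where $r$ is the largest radius at which $c$ does not reach $p$. Hence
$$f(p,c)=(1\pm O(\delta))\operatorname{dist}(p,c)^z,$$
and it suffices to approximate $\Phi$. Let $\operatorname{opt}_i$ be the minimum of $\Phi$ over sets of at most $i$ candidates. If $P\neq\emptyset$, then $\Phi(\emptyset)\ge|P|(4\Delta)^z>2\operatorname{opt}_1$.

## 3 Framework and Proof of Main Theorem

**Theorem 3.1.** *Suppose that every deleted point is a candidate. In each of the following settings, a deterministic algorithm maintains a $(1+\epsilon)$-approximate solution to $(k,z)$-Clustering under insertions, deletions, and changes of $k\ge1$ by one. All bounds are worst-case, and the polynomials may depend on $d,h,z$.*

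*(a) If $X$ and $\mathcal C$ are given and $X$ has doubling dimension at most $d$, with $d\ge1$, the recourse is $O_{d,z}(\epsilon^{-cdz})$ for an absolute constant $c$. The update time is $2^{\operatorname{poly}(1/\epsilon)}\log\Delta$, after preprocessing time $2^{\operatorname{poly}(1/\epsilon)}|X|^2\log\Delta$.*

*(b) If the points lie in $[\Delta]^d$ and centers may be anywhere in $\mathbb R^d$, the same recourse and update time hold without preprocessing the space.*

*(c) If $X$ and $\mathcal C$ are given and $X$ is the shortest-path metric of a $K_h$-minor-free graph with positive edge lengths, the recourse is $O_{h,z}(\epsilon^{-10z-5})$. The update time is $|X|^{\operatorname{poly}(1/\epsilon)}\operatorname{polylog}\Delta$.*

For a multiset $B$, write $\|u\|_B=\operatorname{cost}(B,u)^{1/z}$. Let $\|u\|_{B,j}$ be the same quantity computed with $\operatorname{dist}_j$.

**Definition 3.2** (Robust). Let $u\in\mathcal C$ and $B=\{p\in P:\operatorname{dist}_j(p,u)\le2^j/100\}$. We call $u$ *robust at level $j$* if
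$$\|u\|_{B,j}\le(1+2\delta)\|v\|_{B,j}\quad\text{for all }v\in\mathcal C\text{ with }\eta2^j/4\le\operatorname{dist}_j(u,v)\le2\eta2^j.\tag{3}$$
Let $\sigma(u)$ be the lowest level at which $u$ is not robust, or $\infty$ if there is none.

Robustness at level $j$ depends only on the level-$j$ cell of $u$ and on the data within distance $2^j/50$ of $u$.

**Definition 3.3** (Load and moves). The level-$j$ *zone* of $u$ is $Z_j(u)=\{x:\operatorname{dist}_j(u,x)\le2^{j+1}\}$. A center $u\in U$ is *exposed* if $\sigma(u)<\infty$ and $Z_{\sigma(u)}(u)\cap U=\{u\}$. Let $D(U)$ be the set of exposed centers, and put
$$\operatorname{load}(U)=|U|+|D(U)|.$$
Replacing $U$ by $H\subseteq\mathcal C$ is a *$\rho$-move* if $|U\triangle H|\le\rho$ and $|D(H)\setminus D(U)|\le\rho$.

Zones increase with $j$, and $\operatorname{ball}(u,2^j)\subseteq Z_j(u)\subseteq\operatorname{ball}(u,3\cdot2^j)$. The next definition contains all the geometry that the recourse bound needs.

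**Definition 3.4** (Divisions). The space *has $(\xi,b)$-divisions* if for every $S\subseteq\mathcal C$ one can randomly choose a partition of $S$, a set of *guards* $G_A\subseteq\mathcal C$ for each part $A$, and a set of *bad* pairs of points of $S$, such that:

1. Always $|A|+|G_A|\le b$ and $\sum_A|G_A|\le\xi|S|$.
2. Each pair is bad with probability at most $\xi$.
3. If $y\in A$, $y'\in S\setminus A$, and $(y,y')$ is not bad, then every zone containing $y$ and $y'$ meets $G_A$, and every $p\in X$ satisfies
$$\operatorname{dist}(p,G_A)\le(1+\delta)\max\{\operatorname{dist}(p,y),\operatorname{dist}(p,y')\}.$$

The theorem rests on three lemmas, proved in Sections 4, 5 and 6.

**Lemma 3.5** (Repair). *There is $\xi=\Theta(\epsilon^{2z+1})$ such that, if the space has $(\xi,b)$-divisions, the following holds for some $\rho=O(b^2\epsilon^{-2z-1})$. Whenever*
$$\operatorname{load}(U)\le k+3\quad\text{and}\quad\Phi(U)\le(1+\epsilon)\operatorname{opt}_{k-1},\tag{4}$$
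*there is a $\rho$-move to a set $H$ with*
$$\operatorname{load}(H)\le k\quad\text{and}\quad\Phi(H)\le(1+\epsilon)\operatorname{opt}_k.\tag{5}$$

**Lemma 3.6** (Existence of divisions). *For every $\xi\in(0,1)$, the space has $(\xi,b)$-divisions with $b=O_d((\xi\theta)^{-2d-1})$ in the doubling and Euclidean cases, and with $b=O_h(\xi^{-2})$ in the $K_h$-minor-free case.*

**Lemma 3.7** (Best move). *In the doubling and Euclidean cases, let $\rho=\operatorname{poly}(1/\epsilon)$. With preprocessing as in Theorem 3.1, a deterministic data structure supports each of these operations in worst-case time $2^{\operatorname{poly}(1/\epsilon)}\log\Delta$:*

- *insert or delete a point of $P$ or a center of $U$;*
- *given $k\ge\operatorname{load}(U)-3$, find a $\rho$-move minimizing $\Phi(H)$ subject to $\operatorname{load}(H)\le k$, if one exists.*

---

**Algorithm 1:** Processing an update, starting from $U=\emptyset$

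1. Apply the update. If it inserts or deletes a point $p$, add to $U$ a candidate $c$ minimizing $f(p,c)$.
2. Make the $\rho$-move that minimizes $\Phi(H)$ subject to $\operatorname{load}(H)\le k$.
3. Report the new set $U$.

---

*Proof of Theorem 3.1.* We show by induction that $U$ satisfies (5) after every update. By Lemma 3.5, it suffices to check (4) after line 1. For a change of $k$ this is immediate, so consider an update at a point $p$.

Suppose that the change to $P$ exposes a center $u$, and let $j$ be its new value of $\sigma$. Since zones increase with the level, $u$ was robust at level $j$ before. Hence $\operatorname{dist}(p,u)\le2^j/50$, while $R_U(u)>2^j$. So $u$ is the unique nearest center to $p$, and at most one center becomes exposed. Adding $c$ exposes no other center and adds at most two to the load. Thus $\operatorname{load}(U)\le k+3$.

For every set containing $c$, the update increases $\Phi$ by the same amount $a\ge0$. Indeed, $a=f(p,c)$ for an insertion, and $a=0$ for a deletion because then $c=p$. Adding $c$ to an optimal set of at most $k-1$ centers for the new data shows that $\operatorname{opt}^{\rm old}_k+a\le\operatorname{opt}^{\rm new}_{k-1}$. Therefore, after line 1,
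$$\Phi(U)\le(1+\epsilon)\operatorname{opt}_k^{\rm old}+a\le(1+\epsilon)\operatorname{opt}^{\rm new}_{k-1}.$$

This proves the invariant. The ratio for the true cost is $1+O(\epsilon)$, and we rescale $\epsilon$. The recourse is at most $\rho+1$. Part (a) follows from Lemmas 3.6 and 3.7, with $c$ tabulated for each $p$ during preprocessing. Part (c) follows from Lemma 3.6 by enumerating all moves.

For (b), multiply the input coordinates by $s=\lceil2\sqrt d/\delta\rceil$ and take $X=\mathcal C=\{0,\dots,s\Delta\}^d$. Optimal real centers may be assumed to lie in $[0,s\Delta]^d$. Round each of them coordinatewise toward its nearest point of $s[\Delta]^d$. Its distance to that point does not increase. Every other point of $s[\Delta]^d$ is at least $s/2$ away, so its distance grows by a factor of at most $1+\delta$. Restricting the centers to $X$ thus loses a factor $1+O(\delta)$, and the same lemmas apply. ∎

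Corollary 1.3 follows by inserting the points with $k=1$ and then raising $k$ to $n$.

## 4 Repairing a Solution: Proof of Lemma 3.5

### 4.1 Robust Centers

The following properties adapt those of Fichtenberger et al. (2021) and Chan et al. (2025) to Definition 3.2. They are proved in Appendix A.

**Lemma 4.1.** *Let $u\in\mathcal C$. In (a) and (b), let $P'\subseteq P$ contain every point of $P$ within distance $2^j/50$ of $u$.*

*(a) If $u$ is robust at level $j$, and $v\in\mathcal C$ satisfies $\eta2^{j-1}<\operatorname{dist}(u,v)\le\eta2^j$, then $\operatorname{cost}(P',u)\le(1+O(\delta))\operatorname{cost}(P',v)$.*

*(b) If $u$ is not robust at level $j$, then $P'\ne\emptyset$ and $\operatorname{cost}(P',u)\ge|P'|(\eta2^j/10)^z$.*

*(c) For every $R>0$ there is $u'\in\mathcal C$ within distance $\delta R$ of $u$ that is robust at all levels with $2^j\le10R$. Moreover, $\|u'\|_{P'}\le(1+\delta)\|u\|_{P'}$ whenever $P\cap\operatorname{ball}(u,R/3)\subseteq P'\subseteq P$.*

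**Corollary 4.2.** *For every $i\ge1$ there is a nonempty set $V$ with $|V|\le i$ and $\Phi(V)\le(1+O(\delta))\operatorname{opt}_i$, in which every $v$ is robust at all levels with $2^j\le5R_V(v)$.*

*Proof.* Take a nonempty optimal set $V^*$. Apply Lemma 4.1(c) to each center $v$ and its cluster, with $R=R_{V^*}(v)$, and use Fact 2.1. For a single center, take $R=2^L$. ∎

Call a nonempty set $W$ *safe* if every $x\in W$ is robust at all levels with $2^j\le3R_W(x)$. A safe set has no exposed centers.

Fix $U$ satisfying (4), and put $Y=\operatorname{opt}_{k-1}$. We first settle two degenerate cases. If $k=1$, move to the set of Corollary 4.2 for $i=1$, which takes at most five changes. If $Y=0$, then $P$ occupies at most $k-1$ locations, all in $U$. Remove at most three other centers to reach size at most $k$. The cost stays zero, so by Lemma 4.1(b) no center is exposed.

From now on $k\ge2$ and $Y>0$. Since $\Phi(U)\le2Y<\Phi(\emptyset)$, the set $U$ is nonempty.

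### 4.2 Slack

Define
$$\ell=\max_{1\le j\le k-1}\frac{jY}{\operatorname{opt}_{k-j}}\ \ge1.$$

**Lemma 4.3.** *(a) Every nonempty $V\subseteq\mathcal C$ with $\Phi(V)\le\lambda Y$ has $|V|\ge k-\lambda\ell$.*

*(b) There is $C_0=O(1)$, with $C_0\geq 1$, such that $\operatorname{opt}_{k-t}\le\operatorname{opt}_k+C_0tY/\ell$ for all integers $0\le t\le\ell$.*

*Proof.* If $|V|=k-j$ with $j\ge1$, then $j\le\ell\operatorname{opt}_{k-j}/Y\le\lambda\ell$. This proves (a).

For (b) we use the standard projection argument (see Chrobak et al., 2006). Let $j$ attain the maximum, and note that $j\ge\ell$. Let $V$ be an optimal list of $k$ centers, with repetitions allowed, and let $T$ be optimal for $k-j$ centers. Choose a sublist $V'$ of $k-j$ entries that includes a nearest entry to each center of $T$. Then $\operatorname{dist}(p,V')\le2\operatorname{dist}(p,T)+\operatorname{dist}(p,V)$, so $\Phi(V')\le C_0\operatorname{opt}_{k-j}$.

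Remove from $V$ a uniformly random set of $t$ of the other $j$ entries. A point loses its best entry with probability at most $t/j$, and then pays at most $f(p,V')$. The expected increase is at most $(t/j)C_0\operatorname{opt}_{k-j}=C_0tY/\ell$. ∎

Applying (a) to $U$ gives
$$|U|\ge k-2\ell,\qquad |D(U)|\le2\ell+3.\tag{6}$$

### 4.3 A Nearby Safe Solution

**Lemma 4.4.** *There is $C_1=\Theta(\epsilon^{-2z})$, with $C_1\ge1$, such that the following holds. If $1\le i\le k$ and $\operatorname{opt}_i\le2Y$, then some safe set $W$ satisfies*
$$|W|\le i,\qquad\Phi(W)\le(1+O(\delta))\operatorname{opt}_i,\qquad|U\triangle W|\le C_1\ell.$$

*Proof.* Take $V$ from Corollary 4.2 and put $\gamma=\eta/30$. Call $u\in U$ *loose* if $|U|=1$ or
$$|P[U,u]|\,(\gamma R_U(u))^z\le\sum_{p\in P[U,u]}\big(\operatorname{dist}(p,U)^z+\operatorname{dist}(p,V)^z\big).$$
Otherwise call it *firm*. Define loose and firm centers of $V$ symmetrically.

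**Few centers are loose.** Suppose $|U|\ge2$. Its nearest-neighbor digraph has out-degree one, so it is 3-colorable. Some color class contains at least a third of the loose centers. Remove these loose centers and send their clusters to their nearest neighbors, which survive. By looseness, the resulting cost is $O(\gamma^{-z})(\Phi(U)+\Phi(V))=O(\gamma^{-z}Y)$. Since $|U|\le k+3$, Lemma 4.3(a) shows that $U$ has $O(\gamma^{-z}\ell)$ loose centers. The same holds for $V$. Let $\lambda$ be the total number of loose centers in the two sets.

**Matching.** If $u\in U$ is firm, some point of its cluster is at distance less than $\gamma R_U(u)$ from both $u$ and $V$. So the center $v\in V$ nearest to $u$ has $\operatorname{dist}(u,v)<2\gamma R_U(u)$. In particular $u$ is the unique center of $U$ nearest to $v$, so $u\mapsto v$ is injective.

Match $u$ with $v$ if $v$ is also firm. At most $\lambda$ centers of $U$ are unmatched. By symmetry, each matched pair satisfies
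$$\operatorname{dist}(u,v)<2\gamma\min\{R_U(u),R_V(v)\}.\tag{7}$$

Discard a matched pair if $u$ is exposed in $U$ or if $R_V(v)>4R_U(u)$. In the second case, the nearest neighbor $u'$ of $u$ in $U$ is unmatched, since otherwise (7) would give $R_V(v)\le(1+4\gamma)R_U(u)$. Also $\operatorname{dist}(u',v)<2R_U(u)<R_V(v)/2$, so $u'$ determines $v$. Hence at most $|D(U)|+\lambda$ pairs are discarded.

Obtain $W$ from $V$ by replacing $v$ with $u$ for every remaining pair. Then $|U\setminus W|\le|D(U)|+2\lambda$ and $|W\setminus U|\le k-|U|+|U\setminus W|$. By (6), $|U\triangle W|=O(\gamma^{-z}\ell)$.

**Safety.** Consider a remaining pair $(u,v)$. As $u$ is not exposed, $2^{\sigma(u)}\ge R_U(u)/3$. If also $2^{\sigma(u)}\le20R_U(u)$, then Lemma 4.1(b) applies to $P[U,u]$ and shows that $u$ is loose. Therefore
$$2^{\sigma(u)}>20R_U(u)\ge5R_V(v).\tag{8}$$
So the center of $W$ arising from any $v\in V$ is robust at all levels with $2^j\le5R_V(v)$. By (7) and Fact 2.1, $W$ is safe.

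**Cost.** For a remaining pair with $u\ne v$, choose $j$ with $\eta2^{j-1}<\operatorname{dist}(u,v)\le\eta2^j$. By (7), $1\le2^j<\min\{R_U(u),R_V(v)\}$. So $j$ is a level, $u$ is robust there by (8), and $P[V,v]$ contains all data within distance $2^j/50$ of $u$. By Lemma 4.1(a), serving $P[V,v]$ from $u$ loses a factor $1+O(\delta)$. Summing over clusters finishes the proof. ∎

### 4.4 Interpolating Between Two Solutions

**Lemma 4.5.** *Suppose the space has $(\xi,b)$-divisions. Let $U$ be nonempty, $W$ safe, $N=|U\triangle W|$ and $q\in[0,1]$. There is a $b(qN+3)$-move from $U$ to a set $H$ with*
$$\Phi(H)\le(1-q)\Phi(U)+q\Phi(W)+O(\delta+\xi)\,q\,(\Phi(U)+\Phi(W)),$$
$$\operatorname{load}(H)\le(1-q)\operatorname{load}(U)+q|W|+O(\xi)qN+12b.$$

*Proof.* Write $Z(x)=Z_{\sigma(x)}(x)$. Centers with $\sigma(x)=\infty$ are never exposed. For the others, we name centers that keep them from being exposed.

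- For $x\in W$, let $w_x$ be its nearest neighbor in $W$. Safety gives $\operatorname{dist}(x,w_x)<2^{\sigma(x)}/3$.
- For $x\in U\setminus D(U)$, let $u_x$ be another center of $U$ in $Z(x)$.

Let $I$ consist of the $x\in U\cap W$ with $\sigma(x)<\infty$ for which $Z(x)$ contains no other point of $U\cap W$. For $x\in I$, we have $w_x\in W\setminus U$, and $x$ is the unique point of $U\cap W$ nearest to $w_x$. So $x\mapsto w_x$ is injective on $I$, and $|I|\le N$.

**Hybrids.** Take a random division of $S=U\triangle W$. Pairs with an endpoint outside $S$ count as not bad. For $u\in U\setminus W$, let $\phi(u)$ be its nearest center in $W$. Call $u$ *pinned* if one of the following pairs is bad:

- $(u,\phi(u))$;
- $(u,w_x)$ for some $x\in I$ with $u_x=u$;
- $(u,x)$ for some $x\in U\setminus W$ with $u_x=u$.

Given a family of *chosen* parts, form $H$ as follows. Remove from $U$ the unpinned centers in chosen parts, and then add $(A\cap W)\cup G_A$ for each chosen part $A$. Definition 3.4 gives:

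(∗) If $A$ is chosen, $y\in A$, $y'\in W$, and $(y,y')$ is not bad, then either $y'\in H$ or the conclusions of item 3 hold for $G_A\subseteq H$.

We now bound the changes in load and cost by sums over the chosen parts.

**Load.** Let $E_A$ consist of $G_A$, the pinned centers in $A$, and those $x\in A\cap W$ for which $(x,w_x)$ is bad. Let $x$ be exposed in $H$ and lie outside $E_A$ for all chosen $A$. We claim that $x\in D(U)$. Otherwise one of three cases applies.

1. $x\in W\setminus U$. Its part is chosen and $(x,w_x)$ is not bad. By (∗), $Z(x)\cap H$ contains $w_x$ or a guard of that part.
2. $x\in U\cap W$. Then $x\in I$, and $u_x$ was removed with some chosen part. As $u_x$ is unpinned, $(u_x,w_x)$ is not bad. Again $Z(x)\cap H$ contains $w_x$ or a guard of that part.
3. $x\in U\setminus W$. Then $u_x$ was removed with some chosen part $A$, and $(u_x,x)$ is not bad. We have $x\notin A$, as otherwise $x$ would be removed or pinned. By item 3, $Z(x)$ meets $G_A$.

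Since $x$ is not a guard of a chosen part, each case contradicts its exposure. This proves the claim. In addition, such an $x$ does not lie in a chosen part, and if $x\in I$ then neither does $w_x$. It follows that $\operatorname{load}(H)-\operatorname{load}(U)\le\sum_{A\text{ chosen}}y_A$, where
$$y_A=|A\cap W|-|A\cap U|-|A\cap D(U)|-|\{x\in I\cap D(U):w_x\in A\}|+2|E_A|.$$
Injectivity gives $|y_A|\le4b$. Since $D(U)\cap W\subseteq I$,
$$\sum_Ay_A=|W|-\operatorname{load}(U)+2\sum_A|E_A|.\tag{9}$$

**Cost.** For $p\in P$, let $u\in U$ and $w\in W$ minimize $f(p,\cdot)$, with values $a$ and $a'$. Call $p$ bad if $(u,w)$ is bad.

Suppose $u$ is removed. If $p$ is not bad, (∗) gives $f(p,H)\le(1+O(\delta))\max\{a,a'\}$. If $p$ is bad, apply (∗) to $(u,\phi(u))$ instead. As $\operatorname{dist}(p,\phi(u))\le2\operatorname{dist}(p,u)+\operatorname{dist}(p,w)$, this gives $f(p,H)=O(a+a')$.

Accordingly, if $u\in U\setminus W$ is unpinned, charge its part
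$$(a'-a)_++O\big(\delta+\mathbf 1[p\text{ is bad}]\big)(a+a').$$
If $a>a'$, then $w\in W\setminus U$, and we charge the part of $w$ the negative amount $a'-a$.

The charges of $p$ on chosen parts sum to at least $f(p,H)-a$. Indeed, if the negative charge is included, then $w\in H$. If only the first charge is included, the preceding paragraph applies. If neither is included, then $u\in H$.

Let $x_A$ be the total charge on $A$. Then $\Phi(H)-\Phi(U)\le\sum_{A\text{ chosen}}x_A$, and
$$\sum_Ax_A\le\Phi(W)-\Phi(U)+O(\delta)(\Phi(U)+\Phi(W))+O(1)\sum_{p\text{ bad}}\big(f(p,U)+f(p,W)\big).\tag{10}$$

**Choosing the parts.** The definitions of pinning and of the sets $E_A$ involve at most $4N$ pairs, all fixed before the division is drawn. By Markov's inequality, there is a division in which at most $12\xi N$ of them are bad and the last sum in (10) is at most $3\xi(\Phi(U)+\Phi(W))$. Fix it. Then $\sum_A|E_A|\le13\xi N$.

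Consider the vectors $(t_A)$ with entries in $[0,1]$ that satisfy
$$\sum_At_Ax_A=q\sum_Ax_A,\qquad\sum_At_Ay_A=q\sum_Ay_A,\qquad\sum_At_A=q\sum_A1.$$
This polytope contains the constant vector $q$, so it has a vertex, and a vertex has at most three fractional entries. Round a fractional entry up if $x_A<0$, and down otherwise. Choose the parts with $t_A=1$.

Rounding does not increase the first sum, and increases the second by at most $12b$. With (9) and (10), this gives the two inequalities. At most $qN+3$ parts are chosen. Each accounts for at most $b$ changed centers and at most $|E_A|\le b$ newly exposed centers. ∎

### 4.5 Completing the Proof

*Proof of Lemma 3.5.* Put $\xi=\delta/C_1$, let $b$ be as in the hypothesis, and set
$$Q=16C_0(12b+3)/\epsilon,\qquad\rho=\lceil b(C_1Q+3)\rceil=O(b^2\epsilon^{-2z-1}).$$
If $\ell\le Q$, let $H$ be the set given by Lemma 4.4 for $i=k$. It satisfies (5), has no exposed centers, and is within $C_1Q$ changes of $U$.

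Otherwise let $t=\lfloor\epsilon\ell/(4C_0)\rfloor\ge\epsilon\ell/(8C_0)$. Lemma 4.3(b) gives $\operatorname{opt}_{k-t}\le(1+\epsilon/4)Y$. Lemma 4.4 then gives a safe set $W$ with
$$|W|\le k-t,\qquad\Phi(W)\le(1+\epsilon/2)Y,\qquad|U\triangle W|\le C_1\ell.$$
Apply Lemma 4.5 with $q=Q/\ell$. This is a $\rho$-move. Since $\delta/\epsilon$ is sufficiently small,
$$\operatorname{load}(H)\le k+3+12b-\frac{\epsilon Q}{8C_0}+O(\delta)Q\le k+3+12b-\frac{\epsilon Q}{16C_0}=k,$$
and
$$\Phi(H)\le(1+\epsilon)Y-\frac{q\epsilon Y}{2}+O(\delta)qY\le(1+\epsilon)Y-\frac{\epsilon QY}{4\ell}\le(1+\epsilon)\Big(Y-\frac{C_0Y}{\ell}\Big).$$
By Lemma 4.3(b) with $t=1$, the last expression is at most $(1+\epsilon)\operatorname{opt}_k$. ∎

## 5 Constructing Divisions: Proof of Lemma 3.6

### 5.1 Doubling and Euclidean Metrics

We use the decomposition of Talwar (2004); see also Cohen-Addad et al. (2021, Lemma 2.3 of the arXiv version). In doubling dimension $O(d)$ there is a random sequence of nested partitions, from singletons up to $\{X\}$, with the following properties for some $K=2^{O(d)}$. A piece at height $i$ has diameter at most $2^{i+1}$ and at most $K$ children. Two points at distance $r$ lie in different pieces at height $i$ with probability at most $Kr/2^i$.

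Call a pair at distance $r$ bad if it is separated at some height $i$ with $2^i\ge Kr/\xi$. The partitions are nested, so this has probability at most $\xi$.

For a non-root piece $F$ at height $i$, let $j$ be the largest level with $2^j\le\xi2^i/(8K)$, or $0$ if there is none. Let $\Gamma(F)$ contain one point of $S\cap F$ from each level-$j$ cell that meets $S\cap F$. By (1), $|\Gamma(F)|\le g$ for some $g=O_d((\xi\theta)^{-d})$. For the root, put $\Gamma(F)=\emptyset$.

Let $b_0=\lceil2g/\xi\rceil+1$, and process the pieces from the bottom up. The *items* of $F$ are its maximal marked proper descendants and the points of $S\cap F$ outside them. Mark $F$ if it has at least $b_0$ items or is the root. Every piece has at most $Kb_0$ items. If $m$ non-root pieces are marked, counting items gives $b_0m\le|S|+m$.

For each marked $F$, its point items form a part $A$, which we omit if it is empty. Let $G_A$ be the union of $\Gamma(F)$ and the sets $\Gamma(F')$ over the pieces $F'$ that are items of $F$. Then $|A|+|G_A|=O_d(g^2/\xi)$ and $\sum_A|G_A|\le2gm\le\xi|S|$.

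It remains to check item 3. Let $y\in A$ and $y'\in S\setminus A$ be a pair at distance $r$ that is not bad. Either $F$ or one of the pieces among its items contains exactly one point $x$ of the pair. That piece has height $i$ with $2^i<Kr/\xi$. So $G_A$ contains a point in the level-$j$ cell of $x$, where $j=0$ or $2^j\le r/8$.

If $j=0$, this guard is $x$ itself. Otherwise it is within $\theta r/8$ of $x$, and $r\le2\max\{\operatorname{dist}(p,y),\operatorname{dist}(p,y')\}$ gives the distance bound. A level-$j'$ zone containing $y$ and $y'$ has $6\cdot2^{j'}\ge r$, so $j'\ge j$. It is a union of level-$j'$ cells, and therefore contains the guard. ∎

### 5.2 Minor-Free Graphs

Here we follow Cohen-Addad et al. (2016). We use the $r$-division theorem, which comes from the method of Frederickson (1987) and the separators of Alon et al. (1990). For all sufficiently large $r$, the edges of a simple $N$-vertex $K_h$-minor-free graph can be partitioned into regions of at most $r$ vertices, with $O_h(N/\sqrt r)$ boundary vertices summed over the regions. A boundary vertex is one that lies in more than one region.

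The case $|S|\le1$ is trivial. Otherwise, assign each vertex to its nearest point of $S$, breaking ties by a fixed order. These Voronoi cells are connected. Contracting them gives a connected $K_h$-minor-free graph on $S$. Take an $r$-division of it, with $r=O_h(\xi^{-2})$ large enough that the boundary sum is at most $\xi|S|$. Assign each point of $S$ to one region containing it. This defines the parts, and the guards of a part are the boundary vertices of its region. No pair is bad.

Suppose a ball centered at $p$ contains $y\in A$ and $y'\in S\setminus A$. If a vertex $x$ on a shortest path from $p$ to $y$ lies in the cell of $c$, then
$$\operatorname{dist}(p,c)\le\operatorname{dist}(p,x)+\operatorname{dist}(x,y)=\operatorname{dist}(p,y).$$
The same holds for $y'$. So the contracted graph has a walk from $y$ to $y'$ whose vertices all lie in the ball. Any such walk meets $G_A$. Under the identity rounding zones are balls, so item 3 follows. ∎

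## 6 Finding the Best Move: Proof of Lemma 3.7

**Local terms.** The *level-$j$ type* of a candidate $x$ records its level-$j$ cell and whether $\sigma(x)$ is less than, equal to, or greater than $j$. For each cell we store the number of data points in it, the outcome of test (3), and the number of centers of $U$ of each type.

The test is computed from the point counts of nearby cells. The type at level $j$ is determined by the type at level $j-1$ and the test at level $j$. Hence the center counts of a cell are computed from those of its children.

By (2), $\Phi$ is a sum of terms, one per level and cell. The term of a level-$j$ cell accounts for its data points and the radii of level $j$. Similarly, we count an exposed center $x$ at its cell of level $\sigma(x)$. Both terms of a level-$j$ cell depend on $U$ only through the type counts within $\operatorname{dist}_j$-distance $2^{j+1}$. In particular, we can maintain $\operatorname{load}(U)$.

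**Signatures.** A *swap* removes centers of $U$ and adds candidates outside $U$, with at most $\rho$ elements in total. Its *level-$j$ signature* is the multiset of the types of its elements, each marked as removed or added.

The *level-$j$ effect* of a swap producing $H$ is a triple:

- the change in the level-$j$ terms of $\Phi$;
- the number of $x\in D(H)\setminus D(U)$ with $\sigma(x)=j$;
- the number of $x\in D(U)\setminus D(H)$ with $\sigma(x)=j$.

The signature and the stored counts give the numbers of removed, surviving and added centers of each type, so they determine the effect.

When summing effects, we cap the two counters at $2\rho+3$. This loses no needed information. A $\rho$-move has first counter at most $\rho$, and if its second counter reaches the cap, then $\operatorname{load}(H)\le\operatorname{load}(U)-3\le k$.

Call two elements *adjacent at level $j$* if their $\operatorname{dist}_j$-distance is at most $2^{j+2}$. Adjacency at one level implies adjacency at all higher levels. Two elements that affect the same term at level $i$ are adjacent at level $i$. Therefore the effect of a swap on levels at most $j$ is the sum of the effects of its connected components at level $j$.

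**The table.** For a connected level-$j$ signature $\tau$ and a pair $\mu$ of capped counters, let $T_j(\tau,\mu)$ be the least change in $\Phi$ on levels at most $j$, over swaps with signature $\tau$ whose counters on these levels sum to $\mu$. It is $\infty$ if there is no such swap.

At level 0 a signature lists actual points, so the entry is computed directly. For $j>0$, enumerate the level-$(j-1)$ signatures that map to $\tau$. Split each into connected components and enumerate their counters. Add their table entries and the level-$j$ effect of $\tau$, and keep the minimum for each $\mu$. Different components occupy different cells, so swaps realizing them are disjoint and can be combined freely. The recurrence is therefore exact.

At level $L$ every nonempty signature is connected. A signature also determines $|H|$. Scanning the top table and the empty swap finds the value of the best permitted move. Following the minimizing choices downward recovers the move, visiting at most $\rho$ entries per level.

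**Updates.** Store each entry at one of its cells, chosen by a fixed rule. An entry at level $j$ depends only on the data and centers within distance $8\cdot2^j$ of its cells, and its cells have pairwise $\operatorname{dist}_j$-distance at most $4\rho2^j$. A change of $P$ or $U$ at $x$ thus affects only information stored at level-$j$ cells within distance $(4\rho+10)2^j$ of $x$. We recompute that information from level 0 upward.

By (1), there are $O_d((\rho/\theta)^d)$ such cells per level, and each cell has $O_d(1)$ children. So the number of affected entries per level, and the work per entry, are both $2^{O_d(\rho\log(\rho/\theta))}=2^{\operatorname{poly}(1/\epsilon)}$. There are $O(\log\Delta)$ levels.

**Preprocessing.** In a given doubling metric, the nets and the lists of nearby cells take $O(|X|^2)$ time per level. The initial tables take $2^{\operatorname{poly}(1/\epsilon)}$ time per cell.

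In the Euclidean case we create a cell only when an update first affects it. The affected cells at one level are children of affected cells at the next, so one descent finds or creates them all. Near a cell that has not been created there are no data or centers, and all tests succeed. Its entries are known explicitly. They equal zero if $\mu=(0,0)$ and the signature only adds points with $\sigma>j$, no more in any cell than that cell contains. Otherwise they equal $\infty$. No preprocessing of the space is needed. ∎

# Appendices

## A Properties of Robust Centers: Proof of Lemma 4.1

Minkowski's inequality gives, for every multiset $B$,
$$\big|\|u\|_B-\|v\|_B\big|\le\operatorname{dist}(u,v)|B|^{1/z}\le\|u\|_B+\|v\|_B.\tag{11}$$

Let $B$ be the set in Definition 3.2. It contains all data within distance $2^j/200$ of $u$, and none beyond $2^j/50$. A candidate $v$ tested in (3) has $\eta2^j/5\le\operatorname{dist}(u,v)\le3\eta2^j$. By (11), rounding changes each of the two norms by at most
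$$\theta2^j|B|^{1/z}\le\tfrac{\delta}{20}\big(\|u\|_B+\|v\|_B\big).$$
Consequently, for each tested $v$,
$$\|u\|_B\le(1+\delta)\|v\|_B\ \Longrightarrow\ \text{(3) holds for }v\ \Longrightarrow\ \|u\|_B\le(1+O(\delta))\|v\|_B.\tag{12}$$

**(a)** The given $v$ is tested, so (12) handles $B$. Each $p\in P'\setminus B$ has $\operatorname{dist}(u,v)\le200\eta\operatorname{dist}(p,u)$, and hence $\operatorname{dist}(p,u)\le(1+\delta)\operatorname{dist}(p,v)$.

**(b)** By (12), some tested $v$ has $\|u\|_B>\|v\|_B$. So $B\ne\emptyset$, and (11) gives $\|u\|_B\ge|B|^{1/z}\eta2^j/10$. Each point of $P'\setminus B$ is at distance at least $2^j/200\ge\eta2^j/10$ from $u$.

**(c)** We use the robust sequence construction of Fichtenberger et al. (2021). Put $\beta=\delta/3$, $s_i=8^{-i}R/3$ and $u_0=u$. Given $u_i$, let $B_i=P\cap\operatorname{ball}(u_i,s_i)$. Call step $i$ *active* if $B_i\ne\emptyset$ and $\|u_i\|_{B_i}\le\beta s_i|B_i|^{1/z}$. In an active step, let $u_{i+1}$ minimize $\|\cdot\|_{B_i}$ over $\mathcal C$. Otherwise let $u_{i+1}=u_i$.

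By (11), $\operatorname{dist}(u_i,u_{i+1})\le2\beta s_i$. So $B_{i+1}\subseteq B_i$, and the sequence is eventually constant. Its final value $u'$ satisfies
$$\operatorname{dist}(u',u_i)\le\delta s_i,\qquad\operatorname{dist}(u',u_{i+1})\le\tfrac27\beta s_i.$$

We claim that
$$\|u'\|_{P'}\le(1+\delta)\|u_i\|_{P'}\quad\text{whenever }B_i\subseteq P'\subseteq P.\tag{13}$$
This is trivial for large $i$. If it holds for $i+1$, then
$$\|u'\|_{B_i}\le(1+\delta)\|u_{i+1}\|_{B_i}\le(1+\delta)\|u_i\|_{B_i}.$$
Each $p\in P'\setminus B_i$ has $\operatorname{dist}(p,u')\le(1+\delta)\operatorname{dist}(p,u_i)$. So (13) holds for $i$. The case $i=0$ is the required cost bound.

Now let $j$ be a level with $2^j\le10R$, and choose $i$ with $2^j/3200<s_i\le2^j/400$. Let $B$ be the test set of $u'$ at level $j$, which contains $B_i$. A tested $v$ has $\operatorname{dist}(u',v)\le3\eta2^j\le\beta^2s_i$.

Each $p\in B\setminus B_i$ is at least $s_i/2$ from $u'$, so $\operatorname{dist}(p,u')\le(1+\delta)\operatorname{dist}(p,v)$. It remains to compare $u'$ and $v$ on $B_i$, which we may assume is nonempty.

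- If step $i$ is active, (13) gives $\|u'\|_{B_i}\le(1+\delta)\|u_{i+1}\|_{B_i}\le(1+\delta)\|v\|_{B_i}$.
- Otherwise $u_{i+1}=u_i$, and (11) gives $\|u'\|_{B_i}\ge\frac57\beta s_i|B_i|^{1/z}$. Applying (11) again, $\|v\|_{B_i}\ge(1-\frac75\beta)\|u'\|_{B_i}\ge\|u'\|_{B_i}/(1+\delta)$.

Thus $\|u'\|_B\le(1+\delta)\|v\|_B$. By (12), $u'$ is robust at level $j$. ∎

## B Lower Bound: Proof of Theorem 1.2

Put $e=\lfloor d/2\rfloor$ and $M=\lfloor1/(16e\epsilon)\rfloor$. Let $m$ be the largest even integer not exceeding $M/2^{z+5}$. For small $\epsilon$ we have $m\ge4$.

The candidates are the product of the vertex sets of $e$ regular $m$-gons with side length 2. They form a $2e$-regular bipartite torus with $N=m^e$ vertices and $eN$ edges. Let $A$ and $B$ be its color classes, and put $k=N/2$. Distinct vertices are at distance at least 2. An edge midpoint is at distance 1 from its endpoints and at least 2 from all other vertices.

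Insert points in three stages:

1. $M$ points at each edge midpoint;
2. one point at each vertex of $A$;
3. 32 points at each vertex of $B$.

After stage 1, define the *excess* of a solution as its cost minus $MeN$. Let $S$ denote the current $(1+\epsilon)$-approximate solution.

At the end of stage 2, the set $A$ has excess zero. So $S$ has excess at most $\epsilon MeN\le N/16$, and $|S\triangle A|\le2|A\setminus S|\le N/16$.

Throughout stage 3, the set $B$ has excess $2^{z-1}N$, so $S$ has excess at most $2^{z+1}N$. At the end this forces $|B\setminus S|\le N/16$, and hence $|S\triangle A|=N-|S\triangle B|\ge7N/8$.

We claim that during stage 3 the set $T=S\triangle A$ never has size in $[N/4,3N/4]$. An edge with no endpoint in $S$ adds at least $M$ to the excess, so there are at most $2^{z+1}N/M$ such edges. By regularity and $|S|\le N/2$, there are no more edges with both endpoints in $S$ than with neither. These two kinds of edges are exactly the edges leaving $T$. Their number is therefore at most $2^{z+2}N/M\le N/(8m)$.

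On the other hand, connect each ordered pair of vertices by correcting the coordinates in order, moving clockwise. Each edge is used by at most $m^{e+1}=mN$ pairs. So at least $|T|(N-|T|)/(mN)$ edges leave $T$. For $|T|\in[N/4,3N/4]$ this is at least $3N/(16m)$, a contradiction.

Some insertion therefore takes $|S\triangle A|$ from below $N/4$ to above $3N/4$. Its recourse exceeds $N/2=\Omega_{d,z}(\epsilon^{-\lfloor d/2\rfloor})$. ∎
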